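# The number of non-terminal membership queries needed to learn k-bounded context-free grammars

Claude

*Autonomous unpublished manuscript*

## Abstract

Angluin showed that $k$-bounded context-free grammars can be learned in polynomial time if the teacher answers membership questions about individual non-terminals. We ask how many such questions are needed when ordinary membership and equivalence queries are nearly free. Fix $k\ge2$. Let $s$ bound the size of the grammar and $M$ the length of the counter-examples seen so far, with $s$ and $M$ polynomially related. We prove, with no complexity assumption, that $s^{k+1-\varepsilon}M^{k-1}\min(s,M)^k$ non-terminal queries are necessary. This holds even for a randomized learner that may also make $2^{s^\delta}$ ordinary queries and propose arbitrary context-free grammars of size $2^{s^\delta}$, for a small constant $\delta>0$. For grammars without null or chain rules, a randomized polynomial-time learner matches these exponents whenever $k\ge3$ or $M\le s^3$.

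## 1 Introduction

We study how much a teacher must be asked about the internal structure of a context-free grammar. Angluin [3] gave a polynomial-time algorithm for learning grammars with at most $k$ non-terminal occurrences in each right-hand side. Besides equivalence queries it uses *non-terminal membership queries*, which ask whether a named non-terminal derives a given string. As she points out, these demand a good deal of the teacher, who must know the grammar as well as its language.

Her algorithm may make very many of them. If the grammar and the counter-examples have size at most $s$, her analysis gives a bound of $s^{3k+O(1)}$, although the whole grammar can be written in $O(s\log s)$ bits. One would hope to ask a few well-chosen questions about non-terminals and do the rest of the work with queries about the language.

We show that this cannot be done with context-free hypotheses. For every $k\ge2$, nearly $s^{3k}$ non-terminal queries are necessary, even if the learner has unlimited computation, $2^{s^\delta}$ ordinary queries, and hypotheses of size $2^{s^\delta}$ with non-terminals of its own choosing. Thus the exponent of Angluin's algorithm can be improved by at most an additive constant, whatever polynomial is spent on other resources.

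More precisely, for grammar size $s$ and a polynomially related counter-example length $M$, the lower bound is
$$Q_k(s,M)=s^{k+1}M^{k-1}\min(s,M)^k$$
divided by an arbitrarily small power of $s$. For grammars without null or chain rules we give a polynomial-time learner that makes $O(Q_k(s,M)\log M+s^2M^2)$ non-terminal queries in expectation. This determines the exponents for that class, except when $k=2$ and $M>s^3$. For Chomsky normal form we show that the exponent of $s$ is exactly 3.

The closest earlier result is due to Angluin and Kharitonov [6]. Under cryptographic assumptions, it shows that ordinary queries alone do not suffice for polynomial-time learning. It does not determine how many non-terminal queries are needed. Other related work is discussed in Section 5.

## 2 Preliminaries

### 2.1 Grammars

We use the notation of [3]. A grammar $G=(T,N,P,S)$ has terminals $T$, non-terminals $N$, productions $P$ and start symbol $S$. Its *size* is $|T|+|N|+|P|$ plus the total length of its right-hand sides. The set of terminal strings derivable from $A$ is $L_G(A)$, or simply $L(A)$. The empty string is $\lambda$.

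A grammar is *$k$-bounded* if every right-hand side has at most $k$ occurrences of non-terminals. We call a production *strict* if it is neither a null rule $A\to\lambda$ nor a chain rule $A\to B$. A grammar is strict if all its productions are. In *Chomsky normal form*, every right-hand side is one terminal or two non-terminals.

We use the standard conversion to Chomsky normal form, in which long right-hand sides are split before null and chain rules are removed. From a grammar of size $K$ it produces one with $O(K)$ non-terminals and size $O(K^2)$. Each original non-terminal derives the same non-empty strings as before.

### 2.2 Types of queries

The learner is given $k$, $T$, $N$ and $S$, and may ask three kinds of question.

- A *membership query* asks whether $w\in L(G)$.
- An *equivalence query* proposes any context-free grammar $H$ over $T$. The reply is *yes* if $L(H)=L(G)$. Otherwise the teacher chooses a counter-example, which is *positive* if it lies in $L(G)-L(H)$ and *negative* if it lies in $L(H)-L(G)$.
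- A *non-terminal query* asks whether $w\in L_G(A)$, for some $A\in N$.

The first two kinds are called *ordinary*. The learner finishes when an equivalence query is answered *yes*.

### 2.3 Counting resources

As in [5], resources are measured against the longest counter-example seen *so far*. Otherwise a learner could excuse any amount of earlier work by provoking a very long counter-example at the end.

The *$M$-phase* of a run is its initial part, ending with the first equivalence query that is answered by *yes* or by a counter-example longer than $M$. A learner is *polynomial-time* if, for every target $G$, every teacher and every $M$, the expected time of the $M$-phase is bounded by a fixed polynomial in $M$ and the size of $G$. Angluin's algorithm has this property.

## 3 The lower bound

**Theorem 1** *Let $k\ge2$, $c\ge1$ and $\varepsilon>0$. There is a $\delta>0$ such that the following holds for all sufficiently large $s$ and all $M$ with $s^{1/c}\le M\le s^c$. For every randomized learner there are a strict $k$-bounded grammar $G$ of size at most $s$, over five terminals, and a teacher for $G$, such that with probability at most $1/4$ the $M$-phase ends within all of the following budgets:*

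1. *at most $2^{s^\delta}$ ordinary queries;*
2. *hypotheses of size at most $2^{s^\delta}$;*
3. *at most $Q_k(s,M)/s^{\varepsilon}$ non-terminal queries.*

A polynomial-time learner exceeds the first two budgets with probability $o(1)$, by Markov's inequality. Taking $M=s$, and then $M=s^c$ for large $c$, gives the following.

**Corollary 2** *Let $k\ge2$, $\varepsilon>0$ and $C$ be constants. No polynomial-time learner for $k$-bounded grammars of size at most $s$ makes an expected number of non-terminal queries in the $M$-phase that is $O((s+M)^{3k-\varepsilon})$, or that is $O(s^CM^{k-1-\varepsilon})$.*

The grammars in the proof contain a number of hidden productions. Each performs a randomly chosen test of whether a checksum is zero. A string with zero checksum passes every test, and any other string passes a given test with small probability. No grammar within the size budget checks the checksum exactly, so the teacher can refute hypotheses while revealing almost nothing.

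To finish, the learner must find a non-zero checksum that passes several hidden tests at once. Non-terminal queries let it attack the tests one at a time, at a polynomial cost. An ordinary query reveals only the conjunction of the tests, and succeeds with exponentially small probability.

The next three subsections describe the checksums, the strings and the grammars. The fourth describes the teacher, and the fifth completes the proof.

### 3.1 Checksums

Let $b$ and $t$ be positive integers, and let $m=20t^2$ and $n=mb$. A *data word* is a string $u\in\{0,1\}^n$, regarded as $m$ *blocks* of $b$ bits. Its *checksum* $\sigma(u)\in\{0,1\}^b$ is the bitwise exclusive-or of its blocks.

A small grammar cannot verify a checksum, even when it sees $t$ copies of the data.

**Lemma 3** *Let $v_0,\dots,v_t$ be fixed terminal strings, let $w(u)=v_0uv_1\cdots uv_t$, and let $\Lambda=|w(u)|$. Suppose $H$ is in Chomsky normal form with $h$ non-terminals, and that for every data word $u$, $w(u)\in L(H)$ if and only if $\sigma(u)=0$. Then*
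$$(h\Lambda^2+1)^{5t^2}\ge2^b.$$

Call a position of $w(u)$ *marked* if it lies in one of the $t$ copies of $u$. For each $u$ with $\sigma(u)=0$, fix a parse tree of $w(u)$ and process it as follows. While at least $4tb$ marked leaves remain, select a lowest node with at least $4tb$ remaining marked leaves below it, and cross those leaves out.

The selected node has two children, so each step crosses out fewer than $8tb$ leaves. At most $tmb/(4tb)=5t^2$ nodes are selected.

The *signature* of $u$ is the set of pairs consisting of the non-terminal at a selected node and the interval of positions below that node. There are at most $(h\Lambda^2+1)^{5t^2}$ signatures.

The intervals of a signature are distinct, and any two are nested or disjoint. They divide the positions into *pieces*: each position is assigned to the smallest interval containing it, and the positions in no interval form one more piece. The marked positions in the piece of a selected node are exactly those crossed out when it was selected. Hence every piece has fewer than $8tb$ marked positions.

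Cutting the parse tree at the selected nodes leaves one fragment for each piece. If $u$ and $u'$ have the same signature, corresponding fragments have the same root label and the same non-terminals at their cuts, so they can be exchanged. Thus $L(H)$ contains every string that agrees, on each piece, either with $w(u)$ or with $w(u')$.

Now fix a signature. Call a block number *split* if some copy of that block lies partly inside and partly outside an interval of the signature. Each interval splits at most two numbers, so at least $10t^2$ numbers are unsplit. Every copy of an unsplit block lies in a single piece.

Choose an unsplit number $i$. The copies of block $i$ lie in at most $t$ pieces, and these pieces together contain fewer than $8t^2$ whole copies of blocks. So there is another unsplit number $j$ such that no copy of block $j$ meets these pieces.

Suppose two distinct words $u$ and $u'$ have this signature and agree outside blocks $i$ and $j$. Both checksums are zero, so the words differ in block $i$. Take $w(u')$ on the pieces containing copies of block $i$, and $w(u)$ elsewhere. The result is $w(u'')$, where $u''$ differs from $u$ in block $i$ alone. Then $w(u'')\in L(H)$ and $\sigma(u'')\ne0$, a contradiction.

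At most $2^{(m-2)b}$ words therefore share a signature. Since $2^{(m-1)b}$ words have checksum zero, there are at least $2^b$ signatures. Lemma 3 follows.

### 3.2 Parameters and strings

For the rest of Section 3, $s$ is sufficiently large, and implied constants depend only on $k$, $c$ and $\varepsilon$. Put
$$\eta=\min\{1/(10c),\ \varepsilon/(20k)\},$$
and let $q=2^d$ be the least power of two that is at least $s^\eta$. We can afford to lose a bounded number of factors of $q$. Define:

- $\nu=q^a$, the largest power of $q$ not exceeding $s/q$;
- $\mu=q^e$, the largest power of $q$ not exceeding $M/q^2$;
- $\ell=\lfloor\min(s,M)/q^9\rfloor$;
- $\Gamma=2^\gamma$, the largest power of two not exceeding $s/(\ell q^8)$.

Then $2\le a\le1/\eta$, $1\le e\le c/\eta$, $1\le\ell\le\mu/2$ and $\gamma\ge1$. Moreover,
$$\nu\ge\frac{s}{q^2},\qquad \mu\ge\frac{M}{q^3},\qquad \ell\ge\frac{\min(s,M)}{2q^9},\qquad \Gamma\ell\ge\frac{s}{2q^8}.\tag{1}$$

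Let $\tau=k(a+2e)$, which is at most the constant $\tau_0=3kc/\eta\ge60$. Put
$$b=\lfloor q^{1/\tau_0}\rfloor,\qquad r=\lfloor b^{1/4}\rfloor,\qquad t=r\tau,\qquad \delta=\eta/(5\tau_0).$$
Data words have length $n=20t^2b$, as above. We have $b^\tau\le q$ and $s^\delta\le r$. Also $tn$, $n^2$ and $r\log s$ are all $o(q)$.

Identify the field $\mathbb F_q$ with $\{0,1\}^d$. For a data word $u$, let $f_u$ be the polynomial over $\mathbb F_q$ of degree less than $b$ whose coefficients are the bits of $\sigma(u)$. It vanishes everywhere if $\sigma(u)=0$, and has fewer than $b$ roots otherwise.

Let $T_0=\{0,1,\#,\circ\}$ and $T=T_0\cup\{\bullet\}$. A *zone* is $\circ$ followed by a data word. For $0\le i<\mu$, the *label* $\langle i\rangle$ is $\#$ followed by the $ed$-bit binary numeral for $i$. Cutting this numeral into $d$-bit parts gives the *digits* $i_1,\dots,i_e\in\mathbb F_q$ of the label. The *ruler* is
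$$\rho=\langle0\rangle\langle1\rangle\cdots\langle\mu-1\rangle.$$

For a data word $u$ and a *tag* $g\in\{0,1\}^\gamma$, define
$$\Phi(u)=\bigl(\rho\,(\circ u)^{a+2e}\bigr)^k\rho,\qquad \Psi_g(u)=g\,(\bullet\,\Phi(u))^r.$$
The string $\Psi_g(u)$ contains $t$ copies of $u$. Its length is $O(r\mu\log s+tn)$, which is at most $\mu q\le M$.

**Lemma 4** *For every context-free grammar $H$ of size at most $2^r$ and every tag $g$, there is a data word $u$ for which exactly one of the statements $\Psi_g(u)\in L(H)$ and $\sigma(u)=0$ is true.*

Otherwise, convert $H$ to Chomsky normal form and apply Lemma 3 with $h=O(2^r)$ and $\Lambda\le M$. Since $\log M=o(r)$, this gives $b=O(t^2r)=O(r^3)=O(b^{3/4})$, which is false for large $s$. Lemma 4 follows.

### 3.3 The grammars

All the target grammars have the same non-terminals. They share a fixed part, containing non-terminals $R_z$ for $z\in\mathbb F_q$ and $X,Y,B_0,B_1$, with the following languages. Here $y$ ranges over all concatenations of zero or more labels.

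- $L(R_z)$ is the set of zones $\circ u$ with $f_u(z)=0$.
- $L(X)$ is the set of strings $\langle i\rangle yv$ with $0\le i<\mu$ and $v\in L(R_{i_e})\cdots L(R_{i_1})$.
- $L(Y)$ is the set of strings $vy\langle i\rangle$ with $0\le i<\mu$ and $v\in L(R_{i_e})\cdots L(R_{i_1})$.
- $L(B_0)$ is the set of non-empty strings over $T_0$ not of the form $\Phi(u)$.
- $L(B_1)$ is the set of non-empty strings over $T$ not of the form $\Psi_g(u)$.

Thus $X$ and $Y$ use their outermost label to choose the points at which zones are tested.

**Lemma 5** *The fixed part can be given in Chomsky normal form with size at most $q^7$.*

The value $f_u(z)$ is a sum of one term for each bit of $u$. So $L(R_z)$ is accepted by an automaton with $O(nq)$ states that remembers its position and the partial sum. All the $R_z$ together need size $O(q^3)$.

For $X$, use $X\to\#X_1$ and $X_j\to zX_{j+1}R_z$ for $1\le j\le e$ and $z\in\mathbb F_q$, where $X_{e+1}$ generates all concatenations of labels. For $Y=Y_e$, use $Y_j\to R_zY_{j-1}z$ and $Y_0\to X_{e+1}\#$. These productions have size $O(q\log q)$.

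A string has the form $\Psi_g(u)$ exactly when three conditions hold.

1. It consists of $\gamma$ bits followed by $r$ parts. Each part is $\bullet$ followed by $k+1$ runs of labels, with $a+2e$ zones between successive runs. Each run begins with $\langle0\rangle$ and ends at its first $\langle\mu-1\rangle$.
2. Adjacent labels carry consecutive numbers.
3. All zones are equal.

The first condition is checked by a deterministic automaton with $O(r\log s+tn)$ states. Given the first, a failure of the second is detected nondeterministically with $O(\log^2q)$ states. The automaton guesses a label and a bit position, notes that bit and whether all less significant bits are 1, and inspects the same position of the next label. A failure of the third is detected with $O(n^2)$ states by guessing a position at which two zones differ.

So $L(B_1)$ has a nondeterministic automaton with $O(q)$ states, and the same argument applies to $L(B_0)$. The total grammar size is $O(q^3)$ before conversion to Chomsky normal form and $O(q^6)$ afterwards. Lemma 5 follows.

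Next, for each $\mathbf z=(z_1,\dots,z_a)\in\mathbb F_q^a$, we add a non-terminal $A_{\mathbf z}$ with
$$L(A_{\mathbf z})=L(X)L(R_{z_1})\cdots L(R_{z_a})L(Y).$$
The productions are $A_{\mathbf z}\to XV_{\mathbf z}$ and $V_{z\mathbf y}\to R_zV_{\mathbf y}$, where $\mathbf y$ ranges over sequences of fewer than $a$ field elements and $V_\lambda$ means $Y$. Their total size is $O(\nu)$.

A *candidate* is a string
$$\alpha=x_0A_{\mathbf z_1}x_1\cdots A_{\mathbf z_k}x_k$$
in which each $x_j$ consists of between 1 and $\ell$ consecutive labels of the ruler. We require that $x_0$ be a prefix of $\rho$, that $x_k$ be a suffix of $\rho$, and that the other $x_j$ contain neither $\langle0\rangle$ nor $\langle\mu-1\rangle$. The set $\mathcal C$ of candidates satisfies
$$|\mathcal C|\ge\nu^k\ell^{k+1}(\mu/4)^{k-1}.\tag{2}$$
Put $p=q/|\mathcal C|$, and note that $p\le1/4$.

**Lemma 6** *If $\sigma(u)=0$, every candidate derives $\Phi(u)$. Otherwise, at most a fraction $p$ of the candidates derive $\Phi(u)$.*

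A string in $L(A_{\mathbf z})$ consists of one or more labels, then $a+2e$ zones, then one or more labels. The strings $x_j$ contain no zones. So in any derivation of $\Phi(u)$ from $\alpha$, the $j$th non-terminal yields the $j$th run of zones together with parts of the two adjoining rulers. Each label occurs once in $\rho$, so these parts are determined by $x_{j-1}$ and $x_j$.

It follows that $\alpha$ derives $\Phi(u)$ if and only if, for each $j=1,\dots,k$, the polynomial $f_u$ vanishes at

- the $e$ digits of the label following $x_{j-1}$ in $\rho$,
- the $a$ entries of $\mathbf z_j$, and
- the $e$ digits of the label preceding $x_j$ in $\rho$.

This list of $\tau$ field elements determines $\alpha$. If $\sigma(u)=0$, every list qualifies. Otherwise at most $b^\tau\le q$ lists do. Lemma 6 follows.

A target grammar is specified by choosing a candidate $\alpha_{g,i}$ for each tag $g$ and each $i=1,\dots,r$. Besides the productions already described, it has
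$$
\begin{aligned}
D_{g,i}&\to\alpha_{g,i},\\
D_{g,i}&\to\beta &&\text{for each production } B_0\to\beta,\\
E_{g,i}&\to\bullet\,D_{g,i}E_{g,i+1} &&\text{for } i<r,\\
E_{g,r}&\to\bullet\,D_{g,r},\\
S&\to gE_{g,1},\\
S&\to\beta &&\text{for each production } B_1\to\beta.
\end{aligned}
$$
Only the first line depends on the choices. The grammar is strict, and it is $k$-bounded because $k\ge2$. Its size is $O(q^7+\nu+\Gamma r\ell q^7)$, which is $o(s)$.

(Unreachable non-terminals play no essential role. Adding $S\to A\bullet$ for every $A\ne S$ makes them all reachable and changes no language, since no $\Psi_g(u)$ ends in $\bullet$.)

### 3.4 The teacher

Let $u$ be a data word with $\sigma(u)\ne0$. A *single test* $(g,i,u)$ asks whether $\alpha_{g,i}$ derives $\Phi(u)$. A *joint test* $(g,u)$ asks whether all of $\alpha_{g,1},\dots,\alpha_{g,r}$ derive $\Phi(u)$. Both are called tests *for* $g$.

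**Lemma 7** *Without other knowledge of the $\alpha_{g,i}$, a membership query can be answered with at most one joint test, and a non-terminal query with at most $r$ single tests.*

By Lemma 6, $L(D_{g,i})$ consists of all non-empty strings over $T_0$, except for those $\Phi(u)$ with $\sigma(u)\ne0$ that $\alpha_{g,i}$ does not derive. So a query about $D_{g,i}$ needs at most one single test. A query about $E_{g,i}$ reduces to at most $r$ such queries, by cutting the string at each $\bullet$.

The language $L(G)$ omits $\lambda$ and contains every non-empty string not of the form $\Psi_g(u)$. It contains $\Psi_g(u)$ exactly when every $\alpha_{g,i}$ derives $\Phi(u)$. This is automatic if $\sigma(u)=0$, and is otherwise decided by one joint test or by $r$ single tests.

The remaining non-terminals have fixed languages. Lemma 7 follows.

The teacher answers membership and non-terminal queries in this way. Given a hypothesis $H$ of size at most $2^r$, it proceeds as follows.

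1. For each tag $g$, take the lexicographically first word $u_g$ supplied by Lemma 4. This word depends only on $H$ and $g$.
2. Determine which of the strings $\Psi_g(u_g)$ are in $L(G)$, using at most $\Gamma$ joint tests.
3. If any of these strings is a counter-example, return the first one. Otherwise we say that the teacher is *defeated*.

When it is defeated, or given a larger hypothesis, the teacher gives any correct reply.

The counter-examples returned in step 3 have length at most $M$. So the $M$-phase cannot end within the budgets unless the teacher is defeated. Also, $\Psi_g(u_g)$ is a counter-example unless $\sigma(u_g)\ne0$ and the joint test $(g,u_g)$ is answered *yes*. Hence a defeat requires a successful joint test for every tag.

### 3.5 Analysis

Choose the $\alpha_{g,i}$ independently and uniformly from $\mathcal C$, and fix the learner's random bits. Stop the run when the teacher is defeated, or just before the learner would exceed a budget. The stopped run is a deterministic procedure that learns about the $\alpha_{g,i}$ only through tests.

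It makes at most $\Gamma2^r$ joint tests and at most $rQ_k(s,M)/s^\varepsilon$ single tests. By (1) and (2),
$$\frac{\Gamma}{32pr}=\frac{\Gamma|\mathcal C|}{32qr}=\Omega\!\left(\frac{Q_k(s,M)}{q^{14k+7}}\right).$$
Since $(14k+7)\eta<\varepsilon$, this exceeds $Q_k(s,M)/s^\varepsilon$. So the run makes at most $\Gamma/(32p)$ single tests.

Call a tag $g$ *lucky* if, in the stopped run, some joint test for $g$ succeeds and at most $1/(16p)$ single tests for $g$ are made.

**Lemma 8** *Each tag is lucky with probability at most $1/8$.*

Fix the candidates belonging to all other tags. Consider the imaginary run, stopped by the same rule, in which every test for $g$ is answered *no*. Its sequence of tests does not depend on $\alpha_{g,1},\dots,\alpha_{g,r}$. The real run follows it until the first successful test for $g$.

If $g$ is lucky, that first success is one of the first $\lfloor1/(16p)\rfloor$ single tests for $g$ in the imaginary run, or one of its joint tests. By Lemma 6 and independence, a fixed single test succeeds with probability at most $p$, and a fixed joint test with probability at most $p^r$. The total probability is at most
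$$\frac1{16}+\Gamma2^rp^r\le\frac1{16}+s2^{-r}\le\frac18.$$
Lemma 8 follows.

At most $\Gamma/2$ tags can receive more than $1/(16p)$ single tests each. If the teacher is defeated, all the other tags are lucky, so at least $\Gamma/2$ tags are lucky. By Lemma 8 and Markov's inequality, this has probability at most $1/4$.

The bound holds for every setting of the learner's random bits. By averaging, there is a fixed choice of the $\alpha_{g,i}$ for which it holds over those bits. This completes the proof of Theorem 1.

The theorem remains true if the full equivalence queries of [3] are allowed and counted as ordinary. A counter-example $w$ in step 3 gives the counter-example $(w,S)$ to such a query.

### 3.6 Chomsky normal form

**Theorem 9** *For every $\varepsilon>0$ there is a $\delta>0$ such that, for all sufficiently large $s$ and all $M\ge s^\varepsilon$, the conclusion of Theorem 1 holds with $G$ in Chomsky normal form and with a budget of $s^{3-\varepsilon}$ non-terminal queries.*

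Use the construction with $k=2$ and $c=1$, but omit the rulers and the non-terminals $X$ and $Y$. Thus we set $e=0$ and $\ell=1$, and take
$$\Phi(u)=(\circ u)^{2a},\qquad L(A_{\mathbf z})=L(R_{z_1})\cdots L(R_{z_a}).$$
The candidates are the $\nu^2$ strings $A_{\mathbf z}A_{\mathbf z'}$. The strings $\Psi_g(u)$ now have length at most $q\le s^\varepsilon$. Lemmas 4, 5 and 6 hold with the same proofs, using $\Lambda\le q$ in Lemma 4.

The hidden productions are already in Chomsky normal form, and the $A_{\mathbf z}$ are generated by binary productions as before. To put the remaining productions in that form, add non-terminals for the individual terminals, for the prefixes of the tags, and for the languages $\bullet L(D_{g,i})$. The size is still $o(s)$. Each new non-terminal can be queried with at most one single test, so Lemma 7 holds.

Finally, $\Gamma/(32pr)=\Omega(s^3/q^{14})$, which exceeds $s^{3-\varepsilon}$. The analysis of Section 3.5 now gives Theorem 9.

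## 4 A matching algorithm

**Theorem 10** *For each fixed $k\ge2$ there is a randomized polynomial-time learner for strict $k$-bounded grammars with the following property. For every target of size at most $s$, every teacher and every $M\ge2$, the expected number of non-terminal queries in the $M$-phase is*
$$O\bigl(Q_k(s,M)\log M+s^2M^2\bigr).$$
*The learner is not told $s$ or $M$, and all its hypotheses are $k$-bounded grammars on the given non-terminals.*

The second term is at most $Q_k(s,M)$ if $k\ge3$ or $M\le s^3$. In those cases the exponents agree with Theorem 1.

The algorithm is Angluin's, with two devices of Shapiro [13] that she discusses: logarithmic diagnosis, and the location of a pair that the hypothesis fails to cover. The additional ingredient is a random limit on the length of new productions. Long productions have many more competitors than short ones, but a grammar of size $s$ contains few of them.

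**The Learning Algorithm**

1. Start with $P'=\emptyset$.
2. Propose $G'=(T,N,P',S)$, and stop if the reply is *yes*. Otherwise treat the counter-example $w$ as follows, and repeat this step.

   (a) If $w$ is negative, diagnose a parse tree for $w$ in $G'$ to find a production not in $P$. Delete it from $P'$.

   (b) If $w$ is the $i$th positive counter-example, query every non-empty substring of $w$ with every non-terminal. Choose a pair $(y,A)$ with $y\in L_G(A)-L_{G'}(A)$ and $y$ as short as possible among these substrings. Then draw $l\in\{1,\dots,i\}$ with $\Pr[l\ge j]=1/j$ for $1\le j\le i$. Add to $P'$ every strict production
   $$A\to x_0A_1x_1\cdots A_jx_j\qquad(0\le j\le k)$$
   whose right-hand side has length at most $l$ and for which $y=x_0y_1x_1\cdots y_jx_j$ for some non-empty strings $y_1,\dots,y_j$.

The pair in step 2(b) exists because $w\in L_G(S)-L_{G'}(S)$.

### 4.1 Diagnosis

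**Lemma 11** *For a negative counter-example of length at most $M$, step 2(a) needs $O(\log M)$ non-terminal queries.*

Since $G'$ is strict, the parse tree has at most $2M$ non-terminal nodes. Call such a node *true* if its label derives its yield in $G$, and *false* otherwise. The root is false.

We maintain a connected set of non-terminal nodes whose top node is false, and such that every non-terminal child of a member is either a member or true. Initially the set contains all the non-terminal nodes.

Suppose the set has $v\ge2$ members. Descend from the top, always to the child with the largest subtree within the set, until that subtree has at most $v/2$ nodes. It then has at least $\lfloor v/2\rfloor/k\ge v/(3k)$ nodes. Query its top node. Keep only this subtree if the node is false, and discard the subtree if it is true.

After $O(\log M)$ queries one node remains. It is false and all its non-terminal children are true, so its production is not in $P$. Lemma 11 follows.

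For targets in Chomsky normal form, one can start with all $O(s^3)$ possible productions, as in [4]. Every counter-example is then negative, so $O(s^3\log M)$ non-terminal queries suffice. The exponent in Theorem 9 is therefore exact.

### 4.2 Positive counter-examples

**Lemma 12** *Let $I$ be the total number of positive counter-examples. For each fixed integer $j\ge1$, $\mathrm E[I^j]=O(s^j)$.*

In step 2(b), before $l$ is drawn, fix a parse tree in $G$ deriving $y$ from $A$. Charge the counter-example to the production $\pi$ at its root.

Since $G$ is strict, the non-terminal children of the root have non-empty yields shorter than $y$. By the choice of $y$, they derive these yields in $G'$ as well. Hence $\pi\notin P'$.

Let $|\pi|\le s$ be the length of the right-hand side of $\pi$. If $i>s$, this step adds $\pi$ with probability $1/|\pi|$, whatever has happened before. Once added, $\pi$ is never deleted and never charged again.

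Let $J_\pi$ be the number of charges to $\pi$ with $i>s$. Then $J_\pi$ is stochastically dominated by a geometric variable of mean $|\pi|$, so $\mathrm E[J_\pi^j]^{1/j}=O(|\pi|)$. Since $I\le s+\sum_\pi J_\pi$ and $\sum_\pi|\pi|\le s$, Minkowski's inequality gives Lemma 12.

### 4.3 Analysis

Consider an execution of step 2(b) in the $M$-phase, and let $l'=\min(l,M)$. In a new production, the first and last terminal strings are a prefix and a suffix of $y$, with $O(l')$ choices each. Every other terminal string has $O(Ml')$ choices. So $O(s^kM^{k-1}(l')^{k+1})$ productions are added.

Conditioned on everything before the draw,
$$\mathrm E\bigl[(l')^{k+1}\bigr]\le\sum_{j=1}^{\min(i,M)}\frac{(k+1)j^k}{j}=O\bigl(\min(i,M)^k\bigr).$$
By Lemma 12,
$$\mathrm E\Bigl[\sum_{i\le I}\min(i,M)^k\Bigr]\le\min\bigl(\mathrm E[I^{k+1}],\,M^k\mathrm E[I]\bigr)=O\bigl(s\min(s,M)^k\bigr).$$
Thus the expected number of additions to $P'$ in the $M$-phase is $O(Q_k(s,M))$.

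Each negative counter-example undoes one addition and costs $O(\log M)$ non-terminal queries. Each positive counter-example costs at most $sM^2$ of them, and $\mathrm E[I]=O(s)$. This gives the stated query bound.

In the $M$-phase, both $|P'|$ and the number of iterations are $O((I+1)s^kM^{2k})$. Each iteration takes time polynomial in these quantities, so the expected time is polynomial by Lemma 12. Finally, $I$ is finite with probability 1, so only finitely many productions are ever added and the learner eventually receives the answer *yes*. This completes the proof of Theorem 10.

## 5 Comparison with earlier work

Angluin [3] asks for a more practical algorithm, and suggests being more selective about candidate productions. Theorem 10 shows that selectivity helps. Theorem 1 shows how little room there is: when $M=s$, the $3k$ in the exponent survives every choice of context-free hypotheses. The factors in her count of candidates, from the choice of non-terminals and from the ends of the terminal strings, reappear in (2).

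For finite automata, Rivest and Schapire [12] reduced the number of membership queries so that it depends only logarithmically on the length of counter-examples. Shapiro's diagnosis achieves this for each negative counter-example. Corollary 2 rules out such an improvement for the learning problem as a whole.

Angluin [5] proved unconditional lower bounds for equivalence queries alone. Andreas [2] proved one with membership queries, for hypotheses restricted to the parameter settings of a given grammar scheme. The hardness result of Angluin and Kharitonov [6] applies to any efficient form of hypothesis, but rests on cryptographic assumptions. None of these allows non-terminal queries.

Several ideas in our proof come from earlier work. Answering according to a language that no small hypothesis describes is the method of approximate fingerprints [5] and of certificates [8]. Repeating the input, and accepting every string whose copies disagree, follows [6]; a related language is used by Hromkovič, Petersen and Schnitger [9] for nondeterministic automata. Lemma 3 combines the exchange of subtrees, as in Ogden, Ross and Winklmann [11] and Filmus [7], with the search for two well-separated parts of a repeatedly read input, as in Alon and Maass [1]. Testing a polynomial at a random point is a standard fingerprinting device.

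What we add is the arrangement of these tests. Every degree of freedom in a production selects an evaluation point, and the productions are grouped so that only non-terminal queries can examine them separately.

## 6 Remarks

Some restriction on hypotheses is necessary in Theorem 1. A learner that knows $s$, has unlimited computation, and may propose a majority vote of grammars needs only $O(s\log s)$ equivalence queries and no others, by the halving algorithm [10]. The large number of non-terminal queries is thus a cost of having to present hypotheses as context-free grammars of manageable size.

Three cases are not settled here. For $k=2$ and $M>s^3$, the search through all substrings in step 2(b) costs more than the lower bound. For grammars with null or chain rules the lower bound applies, but Theorem 10 does not, so at $M=s$ the exponent is determined only up to an additive constant. For linear grammars our grouping of hidden productions is unavailable, and we do not know the number of non-terminal queries required.

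## References

[1] N. Alon and W. Maass. Meanders and their applications in lower bounds arguments. *J. Comput. Syst. Sci.*, 37:118–129, 1988.

[2] J. Andreas. The complexity of learning principles and parameters grammars. arXiv:1207.0052, 2012.

[3] D. Angluin. *Learning k-bounded context-free grammars.* Technical Report RR-557, Yale University Computer Science Dept., 1987.

[4] D. Angluin. Learning regular sets from queries and counterexamples. *Information and Computation*, 75:87–106, 1987.

[5] D. Angluin. Negative results for equivalence queries. *Machine Learning*, 5:121–150, 1990.

[6] D. Angluin and M. Kharitonov. When won't membership queries help? *J. Comput. Syst. Sci.*, 50:336–355, 1995.

[7] Y. Filmus. Lower bounds for context-free grammars. *Information Processing Letters*, 111:895–898, 2011.

[8] L. Hellerstein, K. Pillaipakkamnatt, V. Raghavan, and D. Wilkins. How many queries are needed to learn? *J. ACM*, 43:840–862, 1996.

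[9] J. Hromkovič, H. Petersen, and G. Schnitger. On the limits of the communication complexity technique for proving lower bounds on the size of minimal NFA's. *Theoretical Computer Science*, 410:2972–2981, 2009.

[10] N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning*, 2:285–318, 1988.

[11] W. Ogden, R. J. Ross, and K. Winklmann. An "interchange lemma" for context-free languages. *SIAM J. Comput.*, 14:410–415, 1985.

[12] R. L. Rivest and R. E. Schapire. Inference of finite automata using homing sequences. *Information and Computation*, 103:299–347, 1993.

[13] E. Shapiro. *Algorithmic Program Debugging.* MIT Press, 1983.
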